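\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\e}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Lend}{\Lambda_{\mathrm{end}}}
\newcommand{\Lloc}{\Lambda_{\mathrm{loc}}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}

\begin{document}

\title{The Critical Length of Linear Flocks with Asymmetric Velocity
Coupling and Small Random Gain Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how long a 1-dimensional flock of distinct agents can be.
The agents are double integrators that follow a leader and have linear
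nearest neighbor couplings. The position coupling is exactly symmetric and
the velocity coupling favors the agent in front. The gains carry bounded
i.i.d.\ errors of size $\e$, and we let $\e\to0$ as the number $N$ of
agents tends to infinity.

When the position and velocity gains have independent uniform errors, we
prove a sharp transition at $N=\exp((\Lambda+o(1))/\e^2)$ and give
$\Lambda$ in closed form. With probability tending to one, a shorter flock
is stable with margin at least of order $1/N$, and its last agent follows
the same damped wave as in a flock of identical agents. A longer flock is
unstable. The constant is the smaller of two integrals. One belongs to a
resonance of the whole flock and the other to a resonance of a short
stretch of it. For other bounded error distributions we obtain upper and
lower bounds on the constant. We also show that, for generic parameters,
periodic boundary conditions give the wrong answer: on a ring the same
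agents are unstable at every positive value of $\e^2\log N$.
\end{abstract}

\section{Introduction}

Chains of unequal oscillators have been studied since Dyson's work on
disordered lattices \cite{Dyson}. Linear car following models date from the
same decade \cite{CHM}. The two subjects meet in the automated convoy. Its
vehicles are all different, and the forces between them, being computed by
controllers, need not obey Newton's third law.

This freedom is useful. Suppose each agent weighs the distances to its two
neighbors equally, but pays more attention to the velocity of the one in
front. Hao and Barooah \cite{HB} found from a continuum approximation that
the stability margin then improves from order $N^{-2}$ to order $N^{-1}$.
They also concluded, mainly from the symmetric case, that heterogeneity has
little effect. For identical agents, Cantos, Veerman and Hammond computed
the two signal velocities \cite{CVH}. From these, and from conjectures that
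relate the line to the ring, it was deduced in \cite{CV} that the transient
is a wave which shrinks by a fixed factor on each round trip. Herman, Knorn
and Ahl\'en \cite{HKA} proved stability for every $N$ with distinct masses.
In their model the gains belong to the links, and the velocity gains must
be monotone along the string.

Lyons and Veerman \cite{LV} let every agent have its own position gain and
its own velocity gain, drawn independently at random. They asked whether
such agents can travel as one long convoy or have to be split into groups.
For symmetric couplings they computed the signal velocity from a periodic
system, and they closed by proposing to make the velocity coupling
asymmetric. That gives the equations
\begin{equation}\label{eq:intro}
\ddot z_k=\frac{g_{x,k}}{2}\,(z_{k+1}-2z_k+z_{k-1})
+g_{v,k}\Big(\frac{1+\rho}{2}(\dot z_{k+1}-\dot z_k)
+\frac{1-\rho}{2}(\dot z_{k-1}-\dot z_k)\Big),
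\end{equation}
where agent $k+1$ is in front of agent $k$ and $0<\rho\le1$. Independent
gains do not have the structure that the energy argument of \cite{HKA}
requires.

In this paper we answer the question about length for this system, in the
limit of small errors. Suppose the $2N$ gains are independent and uniformly
distributed on $g_x[1-\e,1+\e]$ and $g_v[1-\e,1+\e]$. Then the probability
of stability drops from one to zero as $\e^2\log N$ passes a constant
$\Lambda$. For example,
\begin{equation}\label{eq:closed}
\Lambda=\frac{3\pi}{\rho}\Big(1+\frac{\rho^2g_v^2}{g_x}\Big)
\qquad\text{when }2\rho^2g_v^2\le g_x .
\end{equation}
Corollary \ref{cor:uniform} gives $\Lambda$ for all $g_x,g_v,\rho$. On this
scale there is no range of lengths in which the transient gradually
deteriorates. It keeps the shape predicted in \cite{CV} up to the critical
length.

The reason for the transition is as follows. Gain errors scatter a wave of
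frequency $\omega$ into a wave running the other way. Since the forces are
not Newtonian, this can add energy. Damping needs about $\omega^{-2}$
agents to act, and over that distance the scattering has size $\e$. It wins
with probability $\exp(-\mathrm{const}/\e^2)$. A long flock has many chances
for this to happen. There are about $\sqrt N$ frequencies at which a wave
reaches from one end to the other. There are also $N^{1-o(1)}$ ways to
choose a short stretch in the interior and a frequency that it might trap.
These two mechanisms give two constants, $\Lend$ and $\Lloc$, and either
one can be the smaller.

Section \ref{sec:model} states the assumptions, which allow any bounded
error distribution, and defines the two constants. Section \ref{sec:exp}
expands the transfer matrices, and Section \ref{sec:refl} bounds the large
deviations of the reflection coefficient. In Section \ref{sec:below},
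Theorem \ref{thm:below}, we prove stability and find the transient below the
critical length. Section \ref{sec:above} proves instability above it
(Theorem \ref{thm:above}) and treats the ring (Theorem \ref{thm:ring}).
Section \ref{sec:ex} evaluates the constants and returns to the truck
convoy of \cite{LV}.

Several tools are borrowed. The recursion for a reflection coefficient, and
averaging over its phase, are standard for randomly layered media
\cite{FGPS}. Our integrals are quasi-potentials in the sense of Freidlin
and Wentzell \cite{FW}. The truncated second moment argument in Proposition
\ref{prop:mix} comes from signal detection \cite{IS}. The closest
calculation we know for the interior mechanism is that of Kazakopoulos and
Moustakas \cite{KM}, who found the density of complex eigenvalues of the
Zakharov--Shabat operator with a white noise potential. The proofs below do
not use results from these works.

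\section{Nearest Neighbor Systems with Random Gains}\label{sec:model}

We number the agents from the tail, so that agent $1$ is last and agent
$N+1$ is the leader. The desired spacing has been subtracted from the
positions. Put $e_k=z_k-z_{k-1}$ for $2\le k\le N+1$. The last agent has no
rear neighbor, and we put $e_1=0$. The equations of motion are
\begin{equation}\label{eq:motion}
m_k\ddot z_k=e_{k+1}-e_k+(\tau_k+\tfrac12\beta_k)\dot e_{k+1}
-(\tau_k-\tfrac12\beta_k)\dot e_k,\qquad 1\le k\le N .
\end{equation}
Equation \eqref{eq:intro} is the case $m_k=2/g_{x,k}$,
$\tau_k=g_{v,k}/g_{x,k}$, $\beta_k=2\rho\tau_k$. An \emph{eigenvalue} is a
number $s$ for which \eqref{eq:motion}, with $z_{N+1}=0$, has a non-zero
solution proportional to $e^{st}$.

Throughout the paper we fix $m,\tau,\beta>0$ and a bounded random vector
$(\xi,\eta)$ with mean zero. Agent $k$ is described by
$(m_k,\tau_k,\beta_k,\xi_k,\eta_k)$. We assume that these vectors are
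i.i.d., that $(\xi_k,\eta_k)$ has the law of $(\xi,\eta)$, and that
\begin{equation}\label{eq:hyp}
m_k=m+\e\xi_k+O(\e^2),\qquad \beta_k=\beta+\e\eta_k+O(\e^2),\qquad
\tau_k=\tau+O(\e),
\end{equation}
with non-random bounds on the remainders. This also allows errors in $\rho$.
Let $\theta\ge1$ be a constant with
\begin{equation}\label{eq:theta}
\log\E\, e^{t_1\xi+t_2\eta}\le\tfrac{\theta}{2}\,\E(t_1\xi+t_2\eta)^2
\qquad\text{for all }t\in\mathbb R^2 .
\end{equation}
Hoeffding's lemma, applied on the span of the support, shows that such a
constant exists. We can take $\theta=1$ if $\xi$ and $\eta$ are linear
combinations of independent centered uniform variables, because
$\sinh t/t\le e^{t^2/6}$. The same holds for independent random signs.

Define
\begin{equation}\label{eq:const}
\Delta=\sqrt{\beta^2+4m},\quad \mu_\pm=\frac{-\beta\pm\Delta}{2},\quad
r=\frac{\mu_+}{|\mu_-|},\quad \kappa_\pm=\frac{\tau\mu_\pm^2}{\Delta},\quad
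\kappa=\kappa_++\kappa_- .
\end{equation}
The numbers $\mu_+>0>\mu_-$ are the roots of $\mu^2+\beta\mu=m$, and
$0<r<1$. A signal takes time $\mu_+$ per agent on its way to the tail and
time $|\mu_-|$ per agent on its way back. The errors enter through
\[
f_\pm=\frac{\xi-\mu_\pm\eta}{\Delta},\qquad f=(f_+,f_-),\qquad
Q(x)=\E(f_+-xf_-)^2 .
\]
The two critical constants, which may be infinite, are
\begin{equation}\label{eq:Lambda}
\Lend=4\kappa\int_{r^2}^{1}\frac{dx}{Q(x)},\qquad
\Lloc=2\kappa\int_0^\infty\frac{dx}{Q(x)} .
\end{equation}

All limits are taken as $\e\to0$ and $N\to\infty$. Positive constants $c,C$
and the constants in $O(\cdot)$ do not depend on $\e$, $N$ or the errors.

We first show that only low frequencies can be unstable. Define the matrix
$P(s)$ by
\[
(P(s)z)_k=m_ks^2z_k-\big(1+(\tau_k+\tfrac12\beta_k)s\big)e_{k+1}
+\big(1+(\tau_k-\tfrac12\beta_k)s\big)e_k,\qquad z_{N+1}=0 .
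\]
The eigenvalues are the zeros of $\det P(s)$.

\begin{Proposition}\label{prop:energy}
There are constants $K_0,c,C$ such that, if $|s|\ge K_0\e$ and
$\re s\ge-c|s|^2$, then $P(s)$ is invertible and
$\|P(s)^{-1}\|\le C(|s|^{-2}+|s|^{-3})$.
\end{Proposition}
\begin{proof}
Let $M=\sum m_k|z_k|^2$ and $E=\sum|e_k|^2$. Summation by parts gives
$z^*P(s)z=s^2M+sD+E$, where
\[
D=\sum_{k=1}^N\bar z_k\big((\tau_k-\tfrac12\beta_k)e_k
-(\tau_k+\tfrac12\beta_k)e_{k+1}\big),\qquad |D|\le C\sqrt{ME}.
\]
We have $2\re\sum\bar z_ke_k=E-|z_1|^2$ and
$-2\re\sum\bar z_ke_{k+1}=E+|z_1|^2$. Since $\beta>0$, it follows that
$\re D\ge\tau E-C\e\sqrt{ME}$.

Choose $c_0$ so small that $E\le c_0^2|s|^2M$ implies
$|z^*P(s)z|\ge|s|^2M/2$. If instead $E>c_0^2|s|^2M$, then
\[
\re\frac{z^*P(s)z}{s}=(\re s)\Big(M+\frac{E}{|s|^2}\Big)+\re D
\ge\Big(\tau-\frac{C}{c_0K_0}-c(1+c_0^{-2})\Big)E\ge\frac{\tau E}{2}
\]
for large $K_0$ and small $c$. In this case
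$|z^*P(s)z|\ge\tau c_0^2|s|^3M/2$.
\end{proof}

\section{Transfer Matrix Expansion}\label{sec:exp}

Fix a constant $K$ and let $|s|\le K\e$. For a solution proportional to
$e^{st}$, equation \eqref{eq:motion} determines $e_{k+1}$ from $sz_k$ and
$e_k$. Also $sz_{k+1}=sz_k+se_{k+1}$. So
\begin{equation}\label{eq:T}
\begin{pmatrix}sz_{k+1}\\ e_{k+1}\end{pmatrix}
=T_k(s)\begin{pmatrix}sz_k\\ e_k\end{pmatrix},\qquad
T_k(s)=I+s\begin{pmatrix}0&1\\ m_k&-\beta_k\end{pmatrix}+O(|s|^2),
\end{equation}
and $T_k$ is analytic in $s$ and in the parameters of agent $k$.

We expand around the agent with parameters $(\E m_k,\tau,\E\beta_k)$. Let
$T(s)$ be its transfer matrix, and let $\mu^\e_\pm,\Delta^\e$ be its values
of $\mu_\pm,\Delta$. These differ from \eqref{eq:const} by $O(\e^2)$. The
matrix $(T(s)-I)/s$ has distinct eigenvalues at $s=0$. Hence, on a fixed
disc about $0$, $T(s)$ has holomorphic eigenvalues $\lambda_\pm(s)$ and
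eigenvectors $p_\pm(s)=(1,\mu_\pm^\e+O(|s|))^T$. Define the wave amplitudes
$u_k,w_k$ by
\[
(sz_{k+1},e_{k+1})^T=u_kp_+-w_kp_-,\qquad 0\le k\le N,
\]
and put
\[
f_{\pm,k}=\frac{(m_k-\E m_k)-\mu^\e_\pm(\beta_k-\E\beta_k)}{\e\Delta^\e},
\qquad f_k=(f_{+,k},f_{-,k}).
\]
The $f_k$ are independent, have mean zero, and differ from copies of $f$ by
$O(\e)$.

\begin{Proposition}\label{prop:exp}
We have $(u_k,w_k)^T=M_k(s)(u_{k-1},w_{k-1})^T$, where
\begin{align}
M_k&=\begin{pmatrix}\lambda_+&0\\0&\lambda_-\end{pmatrix}
+\e s\begin{pmatrix}f_{+,k}&-f_{-,k}\\ f_{+,k}&-f_{-,k}\end{pmatrix}
+O(\e|s|^2),\label{eq:M}\\
\log\lambda_\pm&=\mu_\pm^\e s\mp\kappa_\pm s^2+O(\e|s|^2).\label{eq:lam}
\end{align}
For all $t\in\mathbb R^2$,
\begin{equation}\label{eq:mgf}
\log\E\,e^{t\cdot f_k}\le\tfrac\theta2\,\E(t\cdot f)^2+C\e|t|^2 .
\end{equation}
If $|t|=O(\e)$, then \eqref{eq:mgf} holds with $1$ in place of $\theta$.
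\end{Proposition}
\begin{proof}
Up to $O(\e|s|^2)$, the matrix $T_k-T$ sends $p_\pm$ to
$\e s\Delta^\e f_{\pm,k}(0,1)^T$. Since
$\Delta^\e(0,1)^T=p_+-p_-+O(|s|)$, this gives \eqref{eq:M}.

For identical agents, $z_k=e^{ak}$ is a solution when
\[
ms^2=(1+\tau s)(2\cosh a-2)+\beta s\sinh a .
\]
Substitute $a=\mu_\pm s+a_2s^2+O(|s|^3)$. The cubic terms give
$\tau\mu_\pm^2+(2\mu_\pm+\beta)a_2=0$, so $a_2=\mp\kappa_\pm$. Apply this to
the mean agent and use $|s|\le K\e$ to get \eqref{eq:lam}.

For \eqref{eq:mgf}, write $f_k$ as a copy of $f$ plus a centered remainder
of size $O(\e)$. Use H\"older's inequality with exponents $1+\e$ and
$1+1/\e$, then \eqref{eq:theta} on the first factor and Hoeffding's lemma
on the second. The last statement follows from Taylor's formula.
\end{proof}

The \emph{reflection coefficient} is $R_k=w_k/u_k$. The condition $e_1=0$
fixes its initial value $R_0(s)=-r+O(\e)$, and $\partial_sR_0$ is bounded.
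The condition $z_{N+1}=0$ says that $u_N=w_N$. So $s$ is an eigenvalue if
and only if $R_N(s)=1$. (Neither holds at $s=0$.)

\begin{Corollary}\label{cor:ric}
Let $\lambda=\lambda_-/\lambda_+$, so that
$\log\lambda=-\Delta^\e s+\kappa s^2+O(\e|s|^2)$. For $R_{k-1}$ in a fixed
bounded set,
\begin{equation}\label{eq:ric}
R_k=\lambda R_{k-1}+\e s\,(1-R_{k-1})(f_{+,k}-f_{-,k}R_{k-1})+O(\e|s|^2).
\end{equation}
The right side is holomorphic in $R_{k-1}$ and $s$, with bounded
derivatives. The derivative of the remainder with respect to $R_{k-1}$ is
$O(\e|s|^2)$. The action of $M_k^{-1}$ on the ratio $u/w$ has the same
form, with $f_{+,k}$ and $f_{-,k}$ interchanged.
\end{Corollary}
\begin{proof}
Expand the fractional linear maps defined by \eqref{eq:M} and by its
inverse. Their denominators are close to $1$. The bounds on the derivatives
follow from Cauchy's estimate.
\end{proof}

\section{Reflection Coefficient Near 0}\label{sec:refl}

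In this section $R_k$ obeys \eqref{eq:ric}, with a non-random holomorphic
initial value for which $|R_0|\le1$ and $\partial_sR_0$ is bounded. Put
$x_k=|R_k|^2$. Fix levels $0<b<1<X$ and a smooth function $\Psi$ on
$[0,X+1]$ with
\begin{equation}\label{eq:Psi}
\Psi(0)=0,\qquad \Psi'>0,\qquad Q\Psi'<2\kappa .
\end{equation}
Let $0\le\sigma\le1$ and write $\omega=\im s$. We call $s$
\emph{admissible} if $|s|\le K\e$ and $-\sigma/N\le\re s\le K\omega^2$. For
a given $n\le N$ let
\[
p(s)=\PP\Big(\max_{k\le n}x_k>X\ \text{ or }\ x_n>b\Big).
\]
Put $v=\e^2$ if $|\omega|\le\e^2$, and $v=\theta\e^2$ otherwise.

\begin{Proposition}\label{prop:ld}
For each $\delta>0$ there is $c>0$ such that, for small $\e$ and all
admissible $s$,
\[
p(s)\le e^{(C\sigma+\delta)/v}\Big[\big(e^{\Psi(x_0)/v}+n\omega^2\big)
e^{-\Psi(X)/v}+\big(e^{(\Psi(x_0)-cn\omega^2)/v}+1\big)e^{-\Psi(b)/v}\Big].
\]
Here $C$ does not depend on $\sigma$ or $\delta$.
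\end{Proposition}
\begin{proof}
Condition on the first $k-1$ agents. Write $R=R_{k-1}$ and suppose
$x=|R|^2\le X$. Since $f_\pm$ are real,
\[
\re\big(i\bar R(1-R)(f_+-f_-R)\big)=(\im R)(f_+-xf_-).
\]
Also $|\lambda|^2\le1-2\kappa\omega^2+O(\e\omega^2+\sigma/N)$. Therefore
\eqref{eq:ric} and Taylor's formula give
\begin{equation}\label{eq:step}
\Psi(x_k)-\Psi(x)\le\Psi'(x)\big[-2\kappa\omega^2x
+2\e\omega(\im R)(f_{+,k}-xf_{-,k})\big]+O(\e\omega^2+\sigma/N).
\end{equation}
The variance of this step depends on the phase of $R$. To remove the phase
we use the corrected function
\[
V(R)=\Psi(x)-\frac{\omega}{2\Delta}\,Q(x)\Psi'(x)^2\im(R^2).
\]
We have $R_k=(1-i\Delta\omega)R+O(\e|\omega|+\sigma/N)$. So in one step the
correction increases by
\[
\omega^2Q\Psi'^2\re(R^2)+O(\e\omega^2+\sigma/N).
\]
Divide \eqref{eq:step} by $v$ and apply \eqref{eq:mgf} to the random term.
Here $|t|=O(|\omega|/\e)$, so the version with $\theta=1$ applies when
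$|\omega|\le\e^2$. In both cases this term contributes at most
$2\omega^2Q\Psi'^2(\im R)^2+O(\e\omega^2)$ to the left side of
\eqref{eq:drift} below. Since $2(\im R)^2+\re(R^2)=x$, we obtain
\begin{align}
v\log\E\big[e^{(V(R_k)-V(R))/v}\,\big|\,R\big]
&\le-\omega^2x\Psi'(2\kappa-Q\Psi')+C(\e\omega^2+\sigma/N)\notag\\
&\le\omega^2(C\e-c_1x)+C\sigma/N,\label{eq:drift}
\end{align}
where $c_1>0$ by \eqref{eq:Psi}.

Let $W_k=\exp\big((V(R_k)-C\sigma k/N)/v\big)$. Choose $x_*>0$ so small that
$\Psi(x_*)<\delta/3$ and that $\gamma=c_1x_*\omega^2/(4v)$ is at most $1/2$
for all admissible $s$. If $x\ge x_*$, the conditional mean of $W_k$ is at
most $(1-\gamma)W_{k-1}$. If $x<x_*$, it is at most $(1+\gamma)W_{k-1}$,
and then $W_{k-1}\le e^{\delta/(2v)}$. In either case it is at most
\[
(1-\gamma)W_{k-1}+2\gamma e^{\delta/(2v)} .
\]
Let $k^*$ be the first index with $x_k>X$, and note that $x_{k^*}\le X+1$.
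Iteration gives
\[
\E W_{\min(n,k^*)}\le W_0+2n\gamma e^{\delta/(2v)},\qquad
\E[W_n;\,k^*>n]\le(1-\gamma)^nW_0+2e^{\delta/(2v)} .
\]
Now use Markov's inequality and $V=\Psi+O(\e)$.
\end{proof}

We need this estimate for all $s$ on a curve at once. The constants in
\eqref{eq:Lambda} depend on the number of effectively independent
frequencies, so a union bound over an arbitrary fine grid would lose too
much. The next proposition shows that their density is at most about
$\min(N,\omega^{-2})$.

\begin{Proposition}\label{prop:sup}
Let $\Gamma$ be a segment or a circle of admissible points, let
$s_0\in\Gamma$, and fix $b'>b$ and $q\ge2$. For small $\e$, the event
\begin{equation}\label{eq:good}
\max_{k\le n}x_k(s)<X+1\quad\text{and}\quad x_n(s)<b'
\qquad\text{for all }s\in\Gamma
\end{equation}
fails with probability at most
\[
p(s_0)+C_qN^{1/q}\int_\Gamma\min(N,\omega^{-2})\,p(s)^{1-1/q}\,|ds| .
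\]
\end{Proposition}
\begin{proof}
Let $D_k=|\partial_sR_k|$ if $x_0,\dots,x_{k-1}\le X+1$, and $D_k=0$
otherwise. By Corollary \ref{cor:ric}, $\partial R_k/\partial R_{k-1}$ is
the sum of $\lambda$, a term $O(\e|s|)$ with conditional mean zero, and a
term $O(\e|s|^2)$. Its conditional $q$th absolute moment is thus at most
$|\lambda|^q+C_q\e|s|^2$. The chain rule and Minkowski's inequality give
\[
\|D_k\|_q\le(1-c\omega^2+C/N)\|D_{k-1}\|_q+C,\qquad\text{so}\qquad
\|D_k\|_q\le C\min(N,\omega^{-2}).
\]
Consider the following Lipschitz function on $\Gamma$:
\[
U(s)=\min\Big\{1,\ \max\Big(0,\ \max_{k\le n}x_k-X,\
\frac{x_n-b}{b'-b}\Big)\Big\}.
\]
We have $\PP(U(s)>0)=p(s)$. If \eqref{eq:good} fails, then $U=1$ somewhere,
and so $U(s_0)+\int_\Gamma|U'|\,|ds|\ge1$. The derivative vanishes almost
everywhere on the set where $U$ is $0$ or $1$. Elsewhere
$|U'|\le C\max_kD_k$. By H\"older's inequality,
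\[
\E|U'(s)|\le C\,p(s)^{1-1/q}\Big(\sum_{k=0}^n\|D_k\|_q^q\Big)^{1/q}
\]
for almost every $s$. Integrate over $\Gamma$.
\end{proof}

\begin{Remark}\label{rem:max}
Bounds on the boundary of a region in $|s|\le K\e$ extend to its interior.
Indeed, if $R_{k-1}$ is holomorphic and $x_{k-1}\le X+1$ on the closed
region, then $R_k$ is holomorphic there by Corollary \ref{cor:ric}, and the
maximum principle applies to it. Now use induction on $k$.
\end{Remark}

\section{Flocks Below the Critical Length}\label{sec:below}

Let $Y$ be the continuous piecewise linear function on $[0,\infty)$ with
$Y(0)=0$ and corners
\[
Y(\mu_++j\Delta)=(-r)^j\mu_+,\qquad j=0,1,2,\dots
\]
This is the wave predicted for identical agents in \cite{CV}.

\begin{Theorem}\label{thm:below}
Under the assumptions of Section \ref{sec:model}, let
$0<\ell<\min(\Lend,\Lloc/\theta)$. There is $\sigma>0$ such that the
following hold as $\e\to0$ and $N\to\infty$ with $N\le e^{\ell/\e^2}$.
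\begin{enumerate}
\item[(i)] With probability tending to $1$, every eigenvalue satisfies
$\re s<-\sigma/N$.
\item[(ii)] Let the flock start at rest in formation, and let
$z_{N+1}(t)=t$ for $t\ge0$. Then
\[
\sup_{t\ge0}\ e^{\sigma t/N}\left|\frac{z_{N+1}(t)-z_1(t)}{N}
-Y\Big(\frac tN\Big)\right|\longrightarrow0\qquad\text{in probability.}
\]
\end{enumerate}
\end{Theorem}
\begin{proof}
We may assume $N\ge\e^{-5}$. Otherwise increase $\e$ to $N^{-1/5}$ and
shrink the $f_k$ so that $\e f_k$ is unchanged. Proposition
\ref{prop:energy} and the estimates \eqref{eq:M}--\eqref{eq:ric} remain
valid with the same $Q$, and hence so does Section \ref{sec:refl}.

(i) Take $K\ge K_0$ and $\sigma\le1$. By Proposition \ref{prop:energy} it
is enough to show that $|R_N|<1$ on the region
$\{|s|\le K\e,\ \re s\ge-\sigma/N\}$. Its boundary consists of an arc and a
vertical segment $\Gamma$.

On the arc, $|\lambda|\le1-\kappa|s|^2/2$ for small $\e$. If
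$|R_{k-1}|\le1$, this gives
\[
|R_k|\le(1-\kappa|s|^2/2)|R_{k-1}|+C|s|^2/K,
\]
where $C$ is independent of $K$ once $\e$ is small. Fix $K$ so large that
this recursion preserves $|R_k|\le(1+r)/2$. By Remark \ref{rem:max}, it
remains to show that \eqref{eq:good} has probability tending to $1$ for
$n=N$ and some $X>1$ and $b'<1$.

Take $\Psi'=2\kappa/(Q+\delta_0)$. By monotone convergence, we can choose
$\delta_0>0$ small, $X$ large and $b<b'<1$ close to $1$ so that
\[
\Psi(b)-\Psi(r^2)>\ell/2,\qquad \Psi(X)>\theta\ell .
\]
If $\sigma$ and $\delta$ are small enough, Proposition \ref{prop:ld} gives
\[
p(s)\le3e^{-A/v}+N\omega^2e^{-B/v},\qquad
\text{with }A>\ell/2\text{ and }B>\theta\ell .
\]
Apply Proposition \ref{prop:sup} with $s_0=-\sigma/N$, where $p(s_0)\to0$.
The integral of $\min(N,\omega^{-2})$ is at most $4\sqrt N$ over
$|\omega|\le\e^2$, and at most $2\e^{-2}$ over $|\omega|>\e^2$. The
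integral of $(1+N\omega^2)\min(N,\omega^{-2})$ over $\Gamma$ is at most
$N$. With $a=1-1/q$, the probability of failure is therefore at most
\[
o(1)+C_qN^{1/q}\Big(\sqrt N\,e^{-aA/\e^2}+\e^{-2}e^{-aA/(\theta\e^2)}
+Ne^{-aB/(\theta\e^2)}\Big).
\]
This tends to zero if $q$ is large.

(ii) We may take $\sigma<\Delta^{-1}\log(1/r)$. Let $G$ be the event
\eqref{eq:good} just considered, and let $H(s)$ be the transfer function
from $z_{N+1}$ to $z_1$. The Laplace transforms of
$(z_{N+1}-z_1)(Nt)/N$ and of $Y(t)$ are
\[
\frac{1-H(\zeta/N)}{\zeta^2}\quad\text{and}\quad
\frac{1-H_0(\zeta)}{\zeta^2},\qquad\text{where }
H_0(\zeta)=\frac{1+r}{e^{\mu_+\zeta}+re^{\mu_-\zeta}} .
\]
On $G$ both functions decay at an exponential rate greater than $\sigma$.
So we can invert along $\re\zeta=-\sigma$, and the supremum in (ii) is at
most
\[
\frac1{2\pi}\int_{\re\zeta=-\sigma}
\frac{|H(\zeta/N)-H_0(\zeta)|}{|\zeta|^2}\,|d\zeta| .
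\]
The function $H_0$ is bounded on this line. We split the line into three
parts, using a large constant $A_0$.

For $|\zeta|\le A_0$ we use $1/H=(T_N\cdots T_1)_{11}$. By \eqref{eq:T}
this converges uniformly to the $(1,1)$ entry of
$\exp\big(\zeta\big(\begin{smallmatrix}0&1\\ m&-\beta\end{smallmatrix}
\big)\big)$, which is $1/H_0$. This part tends to zero.

For $A_0<|\zeta|\le K\e N$ we use
\[
H=\frac{1-R_0}{1-R_N}\prod_{k=1}^N\frac{u_{k-1}}{u_k}.
\]
The first factor is bounded on $G$. When $x_{k-1}\le X+1$, equations
\eqref{eq:M} and \eqref{eq:lam} show that the conditional mean of
$|u_{k-1}/u_k|$ is at most $|\lambda_+|^{-1}+C\e|s|^2\le1+C/N$. Hence
$\E[|H|;G]\le C$, and on $G$ this part has mean $O(1/A_0)$.

For $|\zeta|>K\e N$ we use
$H=(1+(\tau_N+\beta_N/2)s)\,(P(s)^{-1})_{1N}$. This is $O(\e^{-3})$ by
Proposition \ref{prop:energy}, so the last part is
$O(\e^{-4}/N)=O(\e)$. Finally let $A_0\to\infty$.
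\end{proof}

\begin{Remark}
The first response time is $N\mu_+$ to leading order. Setting $\beta=0$ in
this expression gives $N\sqrt{2/g_x}$, in agreement with the formula of
\cite{LV} for symmetric couplings.
\end{Remark}

\section{Flocks Above the Critical Length}\label{sec:above}

We bias the errors by a faint periodic pattern which makes the flock
unstable. Then we show that if there are enough choices for the pattern, a
flock with a randomly chosen bias cannot be told apart from an unbiased
one.

Fix $L>0$ and a $C^1$ function $h:[0,L]\to\mathbb R^2$. Put
\[
\phi_\pm(t)=\E[f_\pm\,(h(t)\cdot f)],\qquad
\mathcal I(h)=\frac14\int_0^L\E(h(t)\cdot f)^2\,dt .
\]
Let $\cM(\zeta)$ be the fundamental matrix, from time $0$ to time $L$, of
\begin{equation}\label{eq:ode}
\frac{d}{dt}\begin{pmatrix}u\\ w\end{pmatrix}
=\cA(t,\zeta)\begin{pmatrix}u\\ w\end{pmatrix},\qquad
\cA=\begin{pmatrix}\mu_+\zeta+\kappa_+&-\phi_-/2\\
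-\phi_+/2&\mu_-\zeta-\kappa_-\end{pmatrix}.
\end{equation}
It is entire in $\zeta$. By variation of constants,
\begin{equation}\label{eq:inf}
e^{-(\mu_+\zeta+\kappa_+)L}\cM(\zeta)\to\diag(1,0)
\qquad\text{as }\zeta\to+\infty .
\end{equation}

Let $n\ge\e^{-9}$. A \emph{pattern} is a block of $n$ consecutive agents
together with a frequency $\omega>0$ such that $L-\e\le n\omega^2\le L$.
Number the agents of the block $1,\dots,n$. Put $\vartheta=\Delta^\e\omega$
and $\Omega=\diag(e^{i\mu_+^\e\omega},e^{i\mu_-^\e\omega})$, and define
\[
Z=\prod_{k=1}^n(1+y_k),\qquad
y_k=\frac\omega\e\,\sin(\vartheta k)\;h(k\omega^2)\cdot f_k .
\]
The $y_k$ are $O(\e)$ and have mean zero, so $d\QQ=Z\,d\PP$ is a
probability measure. Under $\QQ$ the agents are still independent, and
those outside the block keep their law.

\begin{Proposition}\label{prop:plant}
Let $s=i\omega+\omega^2\zeta$. For $\zeta$ in a fixed disc, and uniformly
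over patterns,
\[
\E_\QQ\sup_\zeta\big\|\Omega^{-n}M_n(s)\cdots M_1(s)-\cM(\zeta)\big\|
=O(\e).
\]
\end{Proposition}
\begin{proof}
The product is $X_n$, where $X_k=U_k\cdots U_1$ and
$U_k=\Omega^{-k}M_k\Omega^{k-1}$. By Proposition \ref{prop:exp},
\[
U_k=I+\omega^2\diag(\mu_+\zeta+\kappa_+,\ \mu_-\zeta-\kappa_-)
+i\e\omega\begin{pmatrix}f_{+,k}&-f_{-,k}e^{-i\vartheta k}\\
f_{+,k}e^{i\vartheta k}&-f_{-,k}\end{pmatrix}+O(\e\omega^2).
\]
We have
$\E_\QQ f_{\pm,k}=(\omega/\e)\sin(\vartheta k)(\phi_\pm(k\omega^2)+O(\e))$
and
$\pm i\sin(\vartheta k)e^{\pm i\vartheta k}=(e^{\pm2i\vartheta k}-1)/2$.
Therefore
\[
\E_\QQ U_k=I+\omega^2\big(\cA(k\omega^2,\zeta)+B_k\big)+O(\e\omega^2).
\]
Each entry of $B_k$ is a $C^1$ function of $k\omega^2$ times
$\sin(\vartheta k)$ or $e^{\pm2i\vartheta k}$. So the partial sums of the
$B_k$ are $O(1/\omega)$. By independence $\E_\QQ X_k$ is the product of the
means. It is bounded and has bounded variation in $k$, since
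$n\omega^2\le L$. Summation by parts gives
$\omega^2\sum_{j\le k}B_j\,\E_\QQ X_{j-1}=O(\omega)$. Gronwall's inequality
now gives $\E_\QQ X_n=\cM(\zeta)+O(\e)$.

Next, $U_k-\E_\QQ U_k$ is $O(\e\omega)$, has mean zero, and is independent
of $X_{k-1}$. In the Frobenius norm, $d_k=\E_\QQ\|X_k-\E_\QQ X_k\|^2$
therefore satisfies
\[
d_k\le(1+C\omega^2)d_{k-1}+C\e^2\omega^2 .
\]
So $d_n=O(\e^2)$. This proves the estimate for each $\zeta$. Cauchy's
formula on a larger circle gives it for the supremum.
\end{proof}

Call two patterns with the same $n$ \emph{separated} if their blocks are
disjoint, or if they have the same block and their frequencies differ by at
least $\e^{-3}/n$. The allowed frequencies fill an interval whose length is
of order $\e/\sqrt n$. So each block carries at least $c\e^4\sqrt n$
separated patterns.

\begin{Proposition}\label{prop:mix}
Suppose we have $J$ pairwise separated patterns, with measures
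$\QQ_1,\dots,\QQ_J$, and $\liminf\e^2\log J>\mathcal I(h)$. If an event $F$
satisfies $\max_j\QQ_j(F)\to0$, then $\PP(F)\to0$.
\end{Proposition}
\begin{proof}
For disjoint blocks, $\E Z_iZ_j=1$. For one block with frequencies
$\omega,\omega'$, summation by parts gives
\[
\log\E Z_iZ_j\le\sum_k\E y_ky_k'
\le\frac{C\omega\omega'}{\e^2|\omega-\omega'|}\le C\e .
\]
Since $\E(1+y_k)\log(1+y_k)=(\frac12+O(\e))\E y_k^2$, the mean of
$\log Z_j$ under $\QQ_j$ is $(\mathcal I(h)+o(1))/\e^2$. Its variance is
$O(\e^{-2})$.

Choose $\mathcal I'$ strictly between $\mathcal I(h)$ and
$\liminf\e^2\log J$. Let $\tilde Z$ be the average over $j$ of
$Z_j\mathbf 1\{Z_j\le e^{\mathcal I'/\e^2}\}$. Chebyshev's inequality under
$\QQ_j$ gives $\E\tilde Z\to1$. Moreover
\[
\E\tilde Z^2\le e^{\mathcal I'/\e^2}/J+e^{C\e}\to1 .
\]
Thus $\tilde Z\to1$ in $L^2$, and
$\PP(F)=\E[\tilde Z;F]+o(1)\le\max_j\QQ_j(F)+o(1)$.
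\end{proof}

\begin{Theorem}\label{thm:above}
Under the assumptions of Section \ref{sec:model}, let
$\ell>\min(\Lend,\Lloc)$. There is $\sigma>0$ such that, as $\e\to0$ with
$N\ge e^{\ell/\e^2}$, the flock has an eigenvalue with $\re s>\sigma/N$
with probability tending to $1$.
\end{Theorem}
\begin{proof}
We first choose $h$. In \eqref{eq:ode} the ratio $a=-w/u$ satisfies
\begin{equation}\label{eq:a}
\dot a=-(\kappa+\Delta\zeta)a+\tfrac12(\phi_+-a^2\phi_-).
\end{equation}
Let $(a_0,a_1)$ be $(r,1)$ or $(0,\infty)$, and suppose that
$\int_{a_0^2}^{a_1^2}dx/Q$ is finite. The polynomial $Q$ is non-negative
on the real line, so it has no zero on the closed range of integration. In
the second case it also has degree two. Fix a small $\nu>0$ and put
$\kappa_1=\kappa+\Delta\nu$. Let $a(t)$ solve
\[
\dot a=\kappa_1a+\nu(1+a^2),\qquad a(0)=a_0,
\]
and let $L<\infty$ be the time at which it reaches $a_1$. Define
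\[
h=\frac{2(\dot a+\kappa_1a)}{Q(a^2)}\,(1,-a^2).
\]
This is a smooth function of $\arctan a$, and so it is smooth on $[0,L]$.
We have $\phi_+-a^2\phi_-=2(\dot a+\kappa_1a)$. Hence $a(t)$ solves
\eqref{eq:a} with $\zeta=\nu$. Since $0\le\kappa_1a\le\dot a$,
\begin{equation}\label{eq:cost}
\mathcal I(h)=\int_0^L\frac{(\dot a+\kappa_1a)^2}{Q(a^2)}\,dt
\le4\int_{a_0}^{a_1}\frac{\kappa_1a+\nu(1+a^2)}{Q(a^2)}\,da
=2\kappa\int_{a_0^2}^{a_1^2}\frac{dx}{Q(x)}+O(\nu).
\end{equation}

\emph{Case 1: $\ell>\Lend$.} Take $(a_0,a_1)=(r,1)$. By \eqref{eq:cost} we
can choose $\nu$ so that $\mathcal I(h)<\ell/2$. The block is the whole
flock. We use only frequencies for which $\vartheta N$ is an odd multiple of
$\pi$. There are still $J\ge c\e^4\sqrt N$ separated patterns. For each of
them the eigenvalue equation $u_N=w_N$ reads
\[
(1,1)\,\Omega^{-N}M_N\cdots M_1\,(1,R_0)^T=0 .
\]
By Proposition \ref{prop:plant} the left side converges in
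$\QQ$-probability, locally uniformly in $\zeta$, to
$(1,1)\cM(\zeta)(1,-r)^T$. This entire function vanishes at $\zeta=\nu$,
because $a(L)=1$. It is not identically zero, by \eqref{eq:inf}. Rouch\'e's
theorem gives an eigenvalue with $|\zeta-\nu|<\nu/2$, with
$\QQ$-probability tending to $1$ uniformly over the patterns. Its real part
is at least $\nu\omega^2/2\ge c/N$. Now apply Proposition \ref{prop:mix}.

\emph{Case 2: $\ell>\Lloc$.} Here $\Lend\le2\Lloc<\infty$. By Case 1 we may
assume that $\e^2\log N$ is bounded. Take $(a_0,a_1)=(0,\infty)$. Choose
$0<\ell'<\Lloc$ and then $\nu$ so that
\[
\mathcal I(h)<(\ell+\ell')/2 .
\]
Place $J_0=\lfloor e^{\ell'/\e^2}\rfloor$ disjoint blocks of length
$n=\lfloor N/(3J_0)\rfloor$ in the middle half of the flock. Note that $n$
is exponentially large in $\e^{-2}$. These blocks carry at least
$c\e^4\sqrt{NJ_0}$ separated patterns, which is enough for Proposition
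\ref{prop:mix}. For each pattern, $N\omega^2$ is of order $J_0$.

Since $a$ runs from $0$ to $\infty$, we have $\cM_{11}(\nu)=0$. By
\eqref{eq:inf} there is a circle about $\nu$, of radius less than $\nu/2$,
on which $\cM_{11}$ has no zero. Fix a pattern, and let $\Gamma$ be the
image of this circle under $\zeta\mapsto i\omega+\omega^2\zeta$.

We must show that the rest of the flock does not destroy this zero. Let $R$
be the value of $w/u$ at the rear of the block, computed from the tail. Let
$S$ be the value of $u/w$ at the front of the block, computed backwards from
the value $1$ at the leader. Each recursion has between $N/4$ and $N$ steps
and involves only unbiased agents. By Corollary \ref{cor:ric}, Section
\ref{sec:refl} applies to both. For $S$ the function $Q$ is replaced by
$x^2Q(1/x)$, which leaves $\int_0^\infty dx/Q$ unchanged. So for each
recursion we can choose $\Psi$ and $X>1$ with $\Psi(X)>\ell'$.

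The points of $\Gamma$ are admissible with $\sigma=0$, and there $v=\e^2$.
Fix any small $b>0$. Since $N\omega^2\to\infty$ and
$N\omega^2=O(e^{\ell'/\e^2})$, Proposition \ref{prop:ld} with small
$\delta$ gives $p(s)\le e^{-c/\e^2}$ on $\Gamma$. The length of $\Gamma$ is
$O(\omega^2)$, and $N\le e^{C/\e^2}$. Use Proposition \ref{prop:sup} with
large $q$, and then Remark \ref{rem:max}. With probability tending to $1$,
uniformly over patterns, $R$ and $S$ are holomorphic on the disc bounded by
$\Gamma$, and $|R|^2,|S|^2\le2b$ there.

The eigenvalue equation is $(1,-S)M_n\cdots M_1(1,R)^T=0$, with the product
taken over the block. After division by $e^{i\mu_+^\e\omega n}$, its left
side is $\cM_{11}(\zeta)+O(\sqrt b)+o(1)$ in $\QQ$-probability. For small
$b$, Rouch\'e's theorem gives an eigenvalue inside $\Gamma$. Its real part
is at least $c/n\ge c/N$. Proposition \ref{prop:mix} completes the proof.
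\end{proof}

The analysis in \cite{CV,LV} is guided by periodic boundary conditions. For
distinct agents with asymmetric velocity coupling these are misleading. By
the \emph{ring} we mean equation \eqref{eq:motion} with no leader and with
$e_k=z_k-z_{k-1}$ for all $k$ modulo $N$.

\begin{Theorem}\label{thm:ring}
Assume in addition that $r$ is irrational and that $(\xi,\eta)$ has
non-singular covariance. For every $\ell>0$, as $\e\to0$ with
$N\ge e^{\ell/\e^2}$, the ring has an eigenvalue with positive real part
with probability tending to $1$.
\end{Theorem}
\begin{proof}
The covariance of $f$ is non-singular, so a constant $h$ can produce any
constant values of $\phi_\pm$. Choose them so that $\det\cA=0$ at
$\zeta=1$. Then choose $L$ so small that $\mathcal I(h)<\ell/2$. The entire
function $\det(\cM(\zeta)-I)$ vanishes at $1$. It does not vanish for large
real $\zeta$, where $\cA$ has real non-zero eigenvalues.

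Let the block be the whole ring. We use the frequencies
$\omega=2\pi j/(|\mu_-^\e|N)$ for which $j\mu_+^\e/|\mu_-^\e|$ is within
$\delta$ of an integer. For these, $\Omega^N=I+O(\delta)$. Finitely many
multiples of $r$ are $\delta/2$-dense modulo $1$. So for small $\e$ the
gaps between the allowed integers $j$ are bounded, and there are at least
$c\e^4\sqrt N$ separated patterns.

A small $s\ne0$ is an eigenvalue of the ring when
$\det(M_N\cdots M_1-I)=0$. By Proposition \ref{prop:plant} this determinant
is $\det(\cM(\zeta)-I)+O(\delta)+o(1)$ in $\QQ$-probability. Take $\delta$
small and conclude with Rouch\'e's theorem and Proposition \ref{prop:mix}.
\end{proof}

\begin{Remark}
The eigenvalue found here persists if the string of $N$ agents is repeated
any number of times around a larger ring, as in \cite{LV}. Take
$N=\lceil e^{\ell/\e^2}\rceil$ with $\ell$ as in Theorem \ref{thm:below}.
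Then, with probability tending to $1$, all of these periodic systems are
unstable, while the same agents on the line are stable and have the
transient $Y$.
\end{Remark}

\section{Examples}\label{sec:ex}

When $\theta=1$, Theorems \ref{thm:below} and \ref{thm:above} meet at
$\Lambda=\min(\Lend,\Lloc)$. We evaluate this for uniformly distributed
gains, the kind used in the simulations of \cite{LV}.

\begin{Corollary}\label{cor:uniform}
In equation \eqref{eq:intro}, with the boundary conditions of Section
\ref{sec:model}, let $g_{x,k}=g_x(1+\e U_k)$ and $g_{v,k}=g_v(1+\e U_k')$.
Assume $g_x,g_v>0$ and that all $U_k,U_k'$ are independent and uniform on
$[-1,1]$. Define $r\in(0,1)$ by $r+1/r=2+2\rho^2g_v^2/g_x$, and put
\[
\Lambda=\frac6\rho\Big(1+\frac{\rho^2g_v^2}{g_x}\Big)
\min\Big\{\frac\pi2,\ \arctan\frac{r}{1-r}+\arctan\frac1{1-r}\Big\}.
\]
As $\e\to0$ and $N\to\infty$, the probability that the flock is
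asymptotically stable tends to $1$ if $\limsup\e^2\log N<\Lambda$, and to
$0$ if $\liminf\e^2\log N>\Lambda$. The minimum equals $\pi/2$ exactly when
$2\rho^2g_v^2\le g_x$.
\end{Corollary}
\begin{proof}
Here $\xi=-mU$ and $\eta=\beta(U'-U)$, so $\theta=1$ and
$\Delta f_\pm=-\mu_\pm^2U-\beta\mu_\pm U'$. The two definitions of $r$
agree, since $\beta^2/m=2\rho^2g_v^2/g_x$. Write $\mu=|\mu_-|$. Then
$\mu_+=r\mu$, $m=r\mu^2$, $\beta=(1-r)\mu$, $\Delta=(1+r)\mu$ and
$\tau=\beta/(2\rho)$. This gives
\[
\frac{2\kappa}{Q(x)}
=\frac{3(1-r^2)(1+r^2)}{\rho\,[(x-r^2)^2+(1-r)^2(x+r)^2]}
=\frac3\rho\Big(r+\frac1r\Big)\frac{d}{dx}
\arctan\frac{x-r^2}{(1-r)(x+r)} .
\]
At $x=0,\ r^2,\ 1,\ \infty$ the argument of the arctangent is
$-r/(1-r),\ 0,\ 1,\ 1/(1-r)$. Substitute in \eqref{eq:Lambda}. The sum of
the two arctangents is at least $\pi/2$ if and only if $r\ge(1-r)^2$, that
is, $m\ge\beta^2$.
\end{proof}

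So for moderate asymmetry the first instability is a resonance of the whole
flock, and $\Lambda$ is given by \eqref{eq:closed}. When
$2\rho^2g_v^2>g_x$, the ends absorb so well that a resonance in the
interior comes first.

It matters that the two gains vary separately. Suppose only the masses of
the vehicles vary, so that $U_k'=U_k$. Then $\eta=0$, $Q$ is a multiple of
$(1-x)^2$, and both constants are infinite. This agrees with the stability
theorem of \cite{HKA}.

The results have three limits. First, if $\theta>1$ we locate the
transition exactly only when $\Lend\le\Lloc/\theta$. Otherwise our upper
and lower bounds can differ, by a factor of at most $\theta$. Second, as in
\cite{LV}, each agent is assumed to weigh its two distances exactly
equally. Third, the theorems are asymptotic, and give no numerical
guarantee at a particular $\e$.

Our last example is a convoy with gains in the range that \cite{LV}
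suggests for trucks. Take $g_x=1/4$ and $g_v=10g_x$, with time in seconds,
and a slight asymmetry $\rho=1/10$. Then $m=8$, $\beta=2$, $\mu_+=2$,
$\mu_-=-4$ and $r=1/2$. A signal from the leader needs $2$ seconds per
truck, against about $2.8$ with symmetric coupling, and each swing of the
tail is half as large as the one before. With the errors of Corollary
\ref{cor:uniform} we get $\Lambda=75\pi/2\approx118$. A long enough convoy
of this kind must therefore be split, but to leading order in the exponent
this happens only at $\exp(118/\e^2)$ trucks.

\end{document}
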